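\documentclass[letterpaper,final]{IEEEtran}
\usepackage{amsmath,amssymb}
\newenvironment{proof-of}[1]{\par\quad{\it Proof of #1.\,}}{\hfill\IEEEQED\par}
\newenvironment{pf}{\par\quad{\it Proof.\,}}{\hfill\IEEEQED\par}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\KM}{\mathrm{KM}}

\title{Monotone Switching Separatrices for Two Classes of Non-Monotone Bistable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In this paper we ask which rectangular pulses switch a bistable system that is not monotone. For monotone systems, Sootla, Oyarz\'un, Angeli and Stan proved that the switching pulses are bounded by a non-increasing curve. We obtain their conclusions under a weaker form of the Kamke--M\"uller conditions, which holds exactly when ordered solutions can be kept ordered by slowing down the upper one. We also treat positive systems in which a two-state core is repressed by a monotone network of any dimension. Under sign conditions and a nondegeneracy condition at a saddle, the threshold duration is a continuous, strictly decreasing function of the magnitude wherever it is finite. Its graph is the whole switching separatrix if large excursions end in a trapping region of the target. We verify these assumptions for a toxin--antitoxin model with instantaneous binding. Finally, we show that eventual monotonicity of the unforced system does not imply a monotone separatrix.
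\end{abstract}

\section{Introduction}
In this paper we consider the transfer of a bistable system from one stable steady state to the other by a single pulse
\begin{equation}\label{eq:pulse}
u(t)=\begin{cases}\mu & 0\le t\le\tau,\\ 0 & t>\tau.\end{cases}
\end{equation}
Such inputs suit biological circuits, since they require no measurements. Designing them is easy if the boundary between successful and unsuccessful pairs $(\mu,\tau)$, called the \emph{switching separatrix}, is a monotone curve: one simulation then decides a whole quadrant of pulses.

Sootla, Oyarz\'un, Angeli and Stan~\cite[Theorem~2]{SOAS} established this property for monotone systems. For strongly monotone systems with an unordered basin boundary, they showed that the separatrix is the graph of a decreasing function. For non-monotone systems they gave inner and outer bounds, and an equivalent condition on the flow which is hard to test. Later work added convergence times~\cite{SMG}, optimal pulses~\cite{SME} and the geometry of the basins~\cite{SMgeo}, again through monotonicity. A non-monotone toxin--antitoxin model was seen in~\cite{SOAS} to have a monotone separatrix in simulations. In~\cite{SMG}, eventual monotonicity~\cite{SMev} was suggested as an explanation for the behaviour of this model, and the non-monotone case, in particular the eventually monotone one, was posed as an open question.

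\emph{Contributions.} We compare two responses at different times. Theorem~\ref{thm:main} proves the conclusions of~\cite[Theorem~2]{SOAS} under relaxed Kamke--M\"uller conditions and contains that theorem as a special case. Theorem~\ref{thm:neg} covers a class of positive systems with negative feedback loops, described by sign conditions and a nondegenerate saddle. It assumes no order on the basins, no small gain and no separation of time scales. It yields a strictly decreasing threshold curve, which is the switching separatrix under a trapping condition. Corollary~\ref{cor:ta} settles the toxin--antitoxin example in its original form with instantaneous binding. Propositions~\ref{prop:ev} and~\ref{prop:counter} answer the question on the separatrix for systems with an eventually monotone unforced flow and a monotone input. Lengthening a successful pulse keeps it successful, but raising its magnitude need not.

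Two of our tools are classical. Ordered solutions are constructed by viability, as in~\cite{Haddad,Aubin} and recently~\cite{Bothe}. Comparing solutions at equal levels is the phase-plane, or steepness, argument from the theory of travelling fronts~\cite{FM,DGM}.

\emph{Organisation.} Section~\ref{s:prel} states the problem and the comparison principle, and Section~\ref{s:theory} the main results. Section~\ref{s:ta} treats the toxin--antitoxin system. Section~\ref{s:further} contains the counterexample and a gene circuit of arbitrary dimension. Proofs are collected in the Appendix.

\emph{Notation.} The sign $\le$ between vectors or pairs $(\mu,\tau)$ is read entrywise. Subscripts such as $F_u$ denote partial derivatives. A matrix is Metzler if its off-diagonal entries are nonnegative.

\section{Preliminaries\label{s:prel}}
Consider the system
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\cD\subset\R^n,\quad u\ge0,
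\end{equation}
with flow $\phi(t,x,u)$ defined for all $t\ge0$, and let $X$ be the interior of $\cD$. Let $K$ be a closed convex pointed cone with non-empty interior and dual cone $K^*$. We write $x\preceq\hat x$ if $\hat x-x\in K$, and $x\ll\hat x$ if $\hat x-x$ is interior to $K$. A subset of $X$ is an \emph{upper set} if it contains every point of $X$ lying above one of its points. Lower sets are defined likewise. A set is \emph{unordered} if no two distinct points of it are comparable.

The system is \emph{monotone} if ordered initial states and inputs give ordered solutions. It is \emph{strongly monotone} if, in addition, a strict inequality in either gives $\ll$ for $t>0$. The unforced flow is \emph{eventually monotone}~\cite{SMev} if $x\preceq\hat x$ implies $\phi(t,x,0)\preceq\phi(t,\hat x,0)$ for all large $t$.

\begin{defn}
Let $c\in[0,1]$ and let $\Omega\subset X$ be open. The system satisfies $(\KM_c)$ on $\Omega$ if
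\[
\psi\cdot f(x,u)\le\max\{c\,\psi\cdot f(\hat x,u),\ \psi\cdot f(\hat x,u)\}
\]
for all $u\ge0$, all $x\in\Omega$ and $\hat x\in X$ with $x\preceq\hat x$, and all $\psi\in K^*$ with $\psi\cdot(\hat x-x)=0$.
\end{defn}

The case $c=1$ is the Kamke--M\"uller condition, which every monotone system satisfies~\cite{AS}. The condition weakens as $c$ decreases. For $c=0$ it imposes nothing when $\psi\cdot f(x,u)\le0$.

\subsection{Problem Formulation}
We use the following {\bf assumptions:}
\begin{enumerate}
\item[{\bf A1.}] $f$ is continuous, and locally Lipschitz in $x$ uniformly for bounded $u$.
\item[{\bf A2.}] The unforced system has two asymptotically stable steady states $s^0$ and $s^1$.
\item[{\bf A3.}] $\cD$ is the closure of the union of their domains of attraction.
\item[{\bf A4.}] The response $x^p$ to each pulse $p=(\mu,\tau)$, started at $s^0$, stays in $X$. Some response converges to $s^1$.
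\item[{\bf A5.}] $f(x,\mu)\preceq f(x,\lambda)$ whenever $\mu\le\lambda$.
\end{enumerate}
Assumptions A1--A4 are those of~\cite{SOAS}, and A5 holds for all monotone systems. Let $\cS^-$ and $\cS^+$ be the sets of pulses in $(0,\infty)^2$ whose responses converge to $s^0$ and $s^1$, respectively. The {\bf problem} is to describe these sets.

Let $\cA^i$ be the part of the domain of attraction of $s^i$ that lies in $X$, and put $\Sigma=X\setminus(\cA^0\cup\cA^1)$. The sets $\cA^i$ are open. By invariance of domain the unforced flow maps $X$ into itself, so it also preserves $\cA^0$, $\cA^1$ and $\Sigma$. We say that \emph{the basins are ordered} if $\cA^0$ is a lower set and $\cA^1$ an upper set. The \emph{step response} is $x^\mu(t)=\phi(t,s^0,\mu)$.

\subsection{Mechanism of Comparison at Different Times}
Under negative feedback a stronger pulse produces more inhibitor by a given time, so responses are not ordered at equal times. However, the stronger pulse reaches a given level of the activator sooner, when less inhibitor has accumulated. Since~\eqref{eq:pulse} is non-increasing in $t$, arriving sooner never means receiving less input. It should therefore be enough to order the responses after slowing down the stronger one. The condition $(\KM_c)$ describes exactly when this is possible.

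\begin{prop}\label{prop:comp}
Under A1 and A5, the following are equivalent.
\begin{enumerate}
\item $(\KM_c)$ holds on $\Omega$.
\item If $x:[0,t_1]\to\Omega$ and $\hat x:[0,t_1]\to X$ are solutions with constant inputs $\mu\le\lambda$ and $x(0)\preceq\hat x(0)$, then there is a Lipschitz function $\theta$ on $[0,t_1]$ with
\[
\theta(0)=0,\quad c\le\dot\theta\le1,\quad x(t)\preceq\hat x(\theta(t)).
\]
\end{enumerate}
\end{prop}

\emph{Example 1: Shared rate factors.} Let $\dot x=g(x,u)$ be monotone for the positive orthant, and let $\rho$ be non-decreasing and Lipschitz with values in $[c,1]$, $c>0$. Then $f=\rho(x)g$ satisfies $(\KM_c)$ on $X$, because
\[
\psi\cdot f(x,u)\le\frac{\rho(x)}{\rho(\hat x)}\,\psi\cdot f(\hat x,u).
\]
So does the system $f_1=g_1$, $f_i=\rho(x_1)g_i$ for $i\ge2$, where a resource $x_1$ sets the speed of all other reactions. Indeed, if $x_1<\hat x_1$ then $\psi_1=0$ and the same bound applies, while if $x_1=\hat x_1$ the Kamke--M\"uller inequality holds. These systems are in general not monotone, since $\rho\,\partial_jg_i+g_i\,\partial_j\rho<0$ where $g_i<0$ and $\rho$ is steep.

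\section{Theoretical Results\label{s:theory}}
We say that \emph{the input acts strictly} if any solutions $x$, $\hat x$ in $X$ with constant inputs $\mu<\lambda$, and with $x\preceq\hat x$ on an interval $[0,\delta]$, $\delta>0$, satisfy $x(\delta)\ne\hat x(\delta)$. This is true of strongly monotone systems. Under A5 it is also true if $f(x,\cdot)$ is injective, as for additive inputs. Indeed, if $x(\delta)=\hat x(\delta)$, the derivative of $\hat x-x$ at $\delta$ lies in both $K$ and $-K$, so it vanishes.

\begin{thm}\label{thm:main}
Let the system~\eqref{eq:sys} satisfy A1--A5 and one of the following conditions:
\begin{enumerate}
\item[(a)] $(\KM_c)$ holds on $X$ for some $c>0$;
\item[(b)] the basins are ordered, and $(\KM_0)$ holds on an open set $\Omega$ containing all points of step responses that are not in $\cA^1$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
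\item There are functions $\tau^\pm:(0,\infty)\to(0,\infty]$ such that
\begin{equation}\label{eq:sets}
\cS^-=\{\tau<\tau^-(\mu)\},\qquad \cS^+=\{\tau>\tau^+(\mu)\}.
\end{equation}
Both functions are non-increasing and both sets are simply connected.
\item If $\Sigma$ is unordered and the input acts strictly, then $\tau^-=\tau^+$. This function is continuous, and strictly decreasing where it is finite.
\end{enumerate}
\end{thm}

Condition (a) with $c=1$ gives~\cite[Theorem~2]{SOAS}. Even in that case, point 2) does not require strong monotonicity. Condition (b) can be used for eventually monotone systems, by the next result.

\begin{prop}\label{prop:ev}
If A1--A5 hold and the unforced flow is eventually monotone on $X$, then the basins are ordered and~\eqref{eq:sets} holds for some functions $\tau^\pm$.
\end{prop}

With negative feedback the basins need not be ordered, and a response may rise and fall many times. The mechanism above still works for the systems
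\begin{equation}\label{eq:neg}
\dot v=F(v,y,w,u),\quad \dot y=G(v,y),\quad \dot w=H(y,w),
\end{equation}
with $v,y\in\R$, $w\in\R^m$ and $m\ge0$. For instance, $v$ is an induced transcript, $y$ is its protein, and $w$ is a network which is activated by the protein and represses transcription. Fix $\bar y>0$, put
\[
Q=\{v\ge0,\ 0\le y\le\bar y,\ w\ge0\},
\]
and let $F,G,H$ be $C^1$ near $Q\times[0,\infty)$. In place of A1--A5 we assume the following on $Q$.
\begin{enumerate}
\item[{\bf B1.}] The origin $s^0$ is an asymptotically stable unforced steady state, and $F\ge0$ when $v=0$. For each $u$ we have $F<0$ for all large $v$, uniformly in $(y,w)$.
\item[{\bf B2.}] $F_u>0$, $F_w\le0$, $H_y\ge0$ and $H_w$ is Metzler. Also $G(v,0)>0$ for $v>0$, and $G_v>0$ wherever $G\ge0$ and $y>0$.
\item[{\bf B3.}] For each constant $y$, the equation $\dot w=H(y,w)$ has a steady state $w^*(y)$ attracting all $w\ge0$. There is an unforced steady state $e\in Q$ with $0<y^e<\bar y$. Whenever $G(v,y)=0$ and $y>0$, the number $\Phi(y)=F(v,y,w^*(y),0)$ has the sign of $y-y^e$.
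\item[{\bf B4.}] At $e$, the matrix $H_w$ is Hurwitz, no entry of $F_wH_w^{-1}$ is zero, and the Jacobian $J$ of~\eqref{eq:neg} has $\det(-J)<0$.
\end{enumerate}
Assumptions B1--B2 make the system positive. No sign is prescribed for $F_y$, and the conditions on $w$ are void if $m=0$. Since $\det(-J)=-\det(-H_w)\,G_v\,\Phi'(y^e)$, the last condition in B4 says that $\Phi$ changes sign transversally.

\begin{thm}\label{thm:neg}
Let the system~\eqref{eq:neg} satisfy B1--B4. There is a continuous non-increasing function $\tau^*:(0,\infty)\to(0,\infty]$, strictly decreasing where it is finite, such that the response to the pulse $(\mu,\tau)$
\begin{enumerate}
\item converges to $s^0$ if $\tau<\tau^*(\mu)$;
\item converges to $e$ if $\tau=\tau^*(\mu)$;
\item reaches $\cE=\{x\in Q: y=\bar y,\ G>0\}$ if $\tau>\tau^*(\mu)$.
\end{enumerate}
The value $\tau^*(\mu)$ is finite if $F(x,\mu)>0$ at all $x\in Q$ with $G=0$ and $w\le w^*(\bar y)$.

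Suppose in addition that $\cE$ lies in a set $\cB$ which is forward invariant under all constant inputs, and in which every unforced solution converges to a steady state $s^1\ne s^0,e$. Then~\eqref{eq:sets} holds with $\tau^-=\tau^+=\tau^*$.
\end{thm}

We call such a set $\cB$ a \emph{trapping region}. Without one, the theorem does not say whether an excursion beyond $\bar y$ later falls back.

\section{Illustration on the Toxin--Antitoxin System\label{s:ta}}
We take the model of~\cite{CSGM} with the parameter values and the input of~\cite{SOAS}. Binding is instantaneous, as in~\cite{CSGM}. The simulations in~\cite{SOAS} use a four-state approximation with binding time scale $10^{-6}$, which we do not treat. Let $T$ and $A$ be the total amounts of toxin and antitoxin, $0.3z$ the free toxin, and $q$ the product of the two free amounts. With $\sigma=166.28$ and $D=(1+q)(1+0.048z)$, the model reads
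\begin{equation}\label{eq:ta}
\dot T=\frac{\sigma/(1+q)-T}{1+0.048z},\qquad
\dot A=\frac{100}{D}-0.2A+u,
\end{equation}
where $z$ and $q$ are determined by
\begin{gather}
T=0.3z+AR(z),\qquad R(z)=\frac{z+2z^2}{1+z+z^2},\label{eq:z}\\
q=\frac{0.3Az}{1+z+z^2}=\frac{0.3(T-0.3z)}{1+2z}.\label{eq:q}
\end{gather}

\begin{cor}\label{cor:ta}
The unforced system~\eqref{eq:ta} has exactly three nonnegative steady states: a stable high-toxin state $s^0$, a saddle, and a stable low-toxin state $s^1$. The sets $\cS^\pm$ are given by~\eqref{eq:sets} with $\tau^-=\tau^+$. This function is continuous, finite for large $\mu$, and strictly decreasing where it is finite.
\end{cor}

The reason is visible in~\eqref{eq:ta}. Adding antitoxin lowers both the numerator and the denominator of $\dot T$. The two effects compete while the toxin is rising, but they agree while it is falling, and B2 involves only the latter case.

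\section{Further Counterexamples and Applications\label{s:further}}
\emph{Eventually Monotone Systems.} The functions in Proposition~\ref{prop:ev} need not be monotone. In fact they can approximate any shape.

\begin{prop}\label{prop:counter}
Let $0<\mu_1<\mu_2$, let $\tau_0:[\mu_1,\mu_2]\to(0,\infty)$ be continuous, and let $\delta>0$. There is a smooth system $\dot x=f_0(x)+bu$ on $\R^2$, with $K$ the positive quadrant and $b\gg0$, such that A1--A5 hold, the unforced flow is eventually monotone, $\Sigma$ is unordered, and $\tau^-=\tau^+$ lies within $\delta$ of $\tau_0$ on $[\mu_1,\mu_2]$.
\end{prop}

In particular, $(\KM_0)$ cannot be omitted from condition (b) of Theorem~\ref{thm:main}.

\emph{A Self-Activating Gene with a Repressor Cascade.} Let $m\ge1$, $\alpha>2$ and $\beta,\gamma_1,\dots,\gamma_m>0$ be arbitrary, put $w_0=y$, and consider
\begin{gather*}
\dot v=\frac{y^2}{1+y^2}\Bigl(\alpha+\frac{\beta}{1+w_m}\Bigr)-v+u,\\
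\dot y=v-y,\qquad \dot w_i=\gamma_i(w_{i-1}-w_i).
\end{gather*}
Take $\bar y=1$. Assumptions B1--B2 are immediate. With $h(y)=y+1/y-\alpha$, the function $\Phi$ is a positive multiple of $\beta-(1+y)h(y)$. On $(0,1]$ the product $(1+y)h$ has derivative $1-y^{-2}+2y-\alpha<0$, and it falls from $+\infty$ to a negative value. The last row of $-H_w^{-1}$ is positive. Hence B3--B4 hold.

The set $\cB=\{v\ge1,\ y\ge1,\ w\ge0\}$ is forward invariant because $\alpha>2$. Unforced solutions in $\cB$ are bounded. Let $y_-\le y_+$ be the lower and upper limits of $y$ along one of them. The limit points of $w_m$ lie in $[y_-,y_+]$, so the first two equations give
\[
(1+y_-)h(y_+)\le\beta\le(1+y_+)h(y_-).
\]
Since $h(y)/(1+y)$ is strictly increasing on $[1,\infty)$, we get $y_-=y_+$. The limit is the unique root $y>1$ of $(1+y)h=\beta$, which defines $s^1$. Thus $\cB$ is a trapping region, and by Theorem~\ref{thm:neg} the separatrix is strictly decreasing for every length, gain and speed of the cascade.

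At $s^1$ we have $F_y=2/(1+y^2)$ and $0<|F_{w_m}|<(y-1)^2/(1+y^2)<1-F_y$. The eigenvalues solve
\[
\bigl((\lambda+1)^2-F_y\bigr)\textstyle\prod_i(1+\lambda/\gamma_i)=-|F_{w_m}|,
\]
so $s^1$ is stable. If $m=2$ and $\gamma_1=\gamma_2\to0$, two eigenvalues tend to zero, while the real ones stay below $\sqrt{F_y}-1$. The dominant eigenvalues are then not real, so the system is not monotone for any cone $K$.

\section{Conclusion and Discussion}
A monotone switching separatrix does not require responses to be ordered at equal times. Ordering them after a change of time extends the theorem of~\cite{SOAS} to the relaxed conditions $(\KM_c)$, and to the negative feedback systems~\eqref{eq:neg} with B1--B4 and a trapping region. The sampling algorithm of~\cite{SOAS} uses only the order structure of $\cS^\pm$, so it applies to both classes.

The proof of Theorem~\ref{thm:neg} uses that the core has two states and that the inhibitors are driven by $y$ alone. We do not know which other architectures with negative loops have the same property.

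\appendices
\section{Proofs}
We use the viability theorem~\cite{Haddad,Aubin} in the following form. Let $M\subset\R^d$ be locally compact, and let $\Gamma$ be an upper semicontinuous map on $M$ with non-empty compact convex values. If $\Gamma(\xi)$ meets the contingent cone to $M$ at every $\xi\in M$, then each point of $M$ starts a local solution of $\dot\xi\in\Gamma(\xi)$ that lies in $M$.

\begin{proof-of}{Proposition~\ref{prop:comp}}
{\bf 1)$\Rightarrow$2).} Put
\begin{gather*}
M=\{(t,z): 0\le t<t_1,\ z\in K,\ x(t)+z\in X\},\\
\Gamma(t,z)=\{1\}\times\bigl([c,1]\,f(x(t)+z,\lambda)-f(x(t),\mu)\bigr).
\end{gather*}
The tangent cone to $K$ at $z$ is closed and convex, with dual $\{\psi\in K^*:\psi\cdot z=0\}$. If the segment in $\Gamma(t,z)$ missed this cone, separation would give such a $\psi$ with
\[
\psi\cdot f(x(t),\mu)>\kappa\,\psi\cdot f(x(t)+z,\lambda)\quad\text{for all }\kappa\in[c,1].
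\]
This contradicts $(\KM_c)$ and A5, so the viability theorem applies.

Take a maximal solution in $M$ starting at $(0,\hat x(0)-x(0))$. Then $\xi=x+z$ solves $\dot\xi=\kappa(t)f(\xi,\lambda)$ for a measurable $\kappa$ with values in $[c,1]$. By uniqueness, $\xi(t)=\hat x(\theta(t))$ with $\theta(t)=\int_0^t\kappa$. Hence $\xi$ stays in the compact set $\hat x([0,t_1])\subset X$, and the solution cannot end before $t_1$. The inequality at $t_1$ follows by continuity.

{\bf 2)$\Rightarrow$1).} Take $x,\hat x,u,\psi$ as in the definition. For small $t$ we have
\begin{align*}
0&\le\psi\cdot\bigl(\phi(\theta(t),\hat x,u)-\phi(t,x,u)\bigr)\\
&=\theta(t)\,\psi\cdot f(\hat x,u)-t\,\psi\cdot f(x,u)+o(t),
\end{align*}
with $ct\le\theta(t)\le t$. Divide by $t$ and let $t\to0$.
\end{proof-of}

Theorem~\ref{thm:main} requires two lemmas, in which A1--A5 are assumed.

\begin{lem}\label{lem:inv}
Let $U\subset X$ be an upper set which is open or relatively closed. If the unforced flow preserves both $U$ and $X\setminus U$, then no step response leaves $U$.
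\end{lem}
\begin{pf}
Let $U$ be relatively closed and $x\in U$. By A5, for small $t>0$ the point
\[
\phi(t,x,0)+t\bigl(f(x,\mu)-f(x,0)\bigr)=x+tf(x,\mu)+o(t)
\]
lies in $U$. Viability and uniqueness give the claim. If $U$ is open, the same argument applies to $X\setminus U$, with time reversed and $K$ replaced by $-K$.
\end{pf}

\begin{lem}\label{lem:ord}
Suppose that for all $x\preceq\hat x$ in $X$ there is an increasing homeomorphism $\theta$ of $[0,\infty)$ with $\phi(t,x,0)\preceq\phi(\theta(t),\hat x,0)$ for large $t$. Then the basins are ordered.
\end{lem}
\begin{pf}
Assume first that $s^1\not\preceq s^0$. Passing to the limit shows that no point of $\cA^1$ lies below a point of $\cA^0$. Let $x\in X$ and $x\preceq\hat x\in\cA^0$. By A3, and since $K$ has interior, there is $x'\preceq x$ in $\cA^0\cup\cA^1$, and necessarily $x'\in\cA^0$. The solution from $x$ is eventually enclosed between two curves tending to $s^0$. As $K$ is closed and pointed, $x\in\cA^0$. In the same way $\cA^1$ is an upper set.

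If $s^1\preceq s^0$, the argument with the indices exchanged makes $\cA^0$ an upper set. By Lemma~\ref{lem:inv} no step response leaves it, which contradicts A4.
\end{pf}

\begin{proof-of}{Proposition~\ref{prop:ev}}
Lemma~\ref{lem:ord} applies with $\theta(t)=t$. Whenever the basins are ordered, Lemma~\ref{lem:inv} shows that step responses leave neither $X\setminus\cA^0$ nor $\cA^1$. Since the $\cA^i$ are open, \eqref{eq:sets} holds with $\tau^-(\mu)=\inf\{t:x^\mu(t)\notin\cA^0\}$ and $\tau^+(\mu)=\inf\{t:x^\mu(t)\in\cA^1\}$.
\end{proof-of}

\begin{proof-of}{Theorem~\ref{thm:main}}
Under (a), Proposition~\ref{prop:comp} applied on successive unit intervals gives the hypothesis of Lemma~\ref{lem:ord}. So (a) implies (b) with $\Omega=X$. Under (b), we obtain~\eqref{eq:sets} as in the previous proof.

{\bf 1)} Let $\mu<\lambda$. If $t=\tau^-(\mu)$ is finite, then $x^\mu([0,t])\subset\Omega$. Proposition~\ref{prop:comp} gives $x^\lambda(\theta(t))\succeq x^\mu(t)\notin\cA^0$, so $\tau^-(\lambda)\le\theta(t)\le t$. If $\tau^+(\mu)$ is finite, then $x^\mu([0,t])\subset\Omega$ for $t$ slightly larger than $\tau^+(\mu)$, because $\Omega$ is open. For these $t$ we get $x^\lambda(\theta(t))\in\cA^1$, so $\tau^+(\lambda)\le\tau^+(\mu)$.

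Thus $\cS^+$ is a non-empty upper set of pulses. It contracts to any $p_0\in\cS^+$ along the segments from $p$ to $\max(p,p_0)$ and from there to $p_0$. For $\cS^-$, use the minimum.

{\bf 2)} Suppose $\tau^-(\mu)<\tau^+(\mu)$, so that $x^\mu$ lies in $\Sigma$ on an open interval $I$. Fix $t_0\in I$ and put $x=x^\mu(t_0)$. For small $t$, Proposition~\ref{prop:comp} gives $\phi(t,x,0)\preceq x^\mu(t_0+\theta(t))$. Both points are in $\Sigma$, so they coincide. Letting $t\to0$, we find $f(x,0)=\kappa f(x,\mu)$ for some $\kappa\in[0,1]$. By A5, $(1-\kappa)f(x,\mu)\in K$. Therefore $f(x,\mu)\in K$ or $f(x,\mu)=f(x,0)$.

The equality cannot hold on a subinterval of $I$: there $x^\mu$ would be a solution for both inputs, although the input acts strictly. The set of times in $I$ with $f(x^\mu,\mu)\notin K$ is open, hence empty. So $x^\mu$ is non-decreasing on $I$, and it is constant because $\Sigma$ is unordered. Then $f(x,\mu)=0=f(x,0)$ on $I$, a contradiction. Hence $\tau^-=\tau^+$. This function is continuous since $\cS^-$ and $\cS^+$ are open.

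Finally, suppose that it takes the same finite value $t$ at $\mu<\lambda$. In point 1) we then have $\theta(t)=t$, so $\theta$ is the identity and $x^\mu\preceq x^\lambda$ on $[0,t]$. The endpoints lie in $\Sigma$ and therefore coincide. This again contradicts strict action of the input.
\end{proof-of}

We turn to Theorem~\ref{thm:neg} and assume B1--B4. For $y>0$, the function $G(\cdot,y)$ is strictly increasing once it is nonnegative, so it has at most one zero. Consequently
\begin{equation}\label{eq:G}
v\le\tilde v,\ G(\tilde v,y)>0\ \Longrightarrow\ G(v,y)\le G(\tilde v,y),
\end{equation}
and this extends to $y=0$ by continuity. The $w$-equation is a monotone system with input $y$~\cite{AS}. A response can leave $Q$ only through $y=\bar y$, and until then it is bounded, with $w\le w^*(\bar y)$.

The \emph{rise} of a response is the maximal interval $(0,r)$ on which $\dot y>0$ and $y<\bar y$. Its \emph{height} is $Y=y(r-)$.

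\begin{lem}\label{lem:rise}
Every pulse has $r>0$ and is of one of three types:
\begin{enumerate}
\item[(P)] $r<\infty$, $Y<y^e$, and $\dot y<0$ just after $r$;
\item[(C)] $r=\infty$, $Y=y^e$, and the response converges to $e$;
\item[(E)] $r<\infty$, $Y=\bar y$, and $\dot y(r)>0$.
\end{enumerate}
If $\mu$ satisfies the finiteness condition in Theorem~\ref{thm:neg}, then long pulses of magnitude $\mu$ have type (E).
\end{lem}
\begin{pf}
Initially $\dot v>0$. Since $G(v,0)>0$ for $v>0$, there are arbitrarily small times with $y>0$ and $\dot y>0$. While $\dot v>0$, the next zero of $\dot y$ would have $\ddot y=G_v\dot v>0$, which is impossible. So $r>0$. On the rise, comparison gives $w\le w^*(y)$. Also $\dot w\ge0$ there, because $\ddot w=H_w\dot w+H_y\dot y$ and $\dot w(0)=0$.

Let $r=\infty$. Then $y$ and $w$ converge, and $\dot y\to0$ by uniform continuity. So $v$ tends to the zero of $G(\cdot,Y)$. The limit is a steady state with $Y>0$, which is $e$ by B3.

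Let $r<\infty$. If $\dot y(r)>0$ we have type (E), so suppose $\dot y(r)=0$. Then $G_v\dot v(r-)=\ddot y(r-)\le0$, and we claim that the inequality is strict. Just before $r$, the pair $(\dot v,\dot y)$ solves a linear system with matrix $\bigl(\begin{smallmatrix}F_v&F_y\\G_v&G_y\end{smallmatrix}\bigr)$ and forcing $(F_w\dot w,0)$. Let $\Psi$ be its transition matrix. If $\dot v(r-)=0$, then
\[
\dot y(t)=-\int_t^r\Psi_{21}(t,s)\,(F_w\dot w)(s)\,ds .
\]
For $t\le s$ close to $r$ we have $\Psi_{21}(t,s)\le0$, since $G_v>0$. As $F_w\dot w\le0$, this gives $\dot y(t)\le0$, a contradiction.

Hence $\Phi(Y)\le\dot v(r-)<0$, so $Y<y^e$. The input does not increase, so $\ddot y(r+)<0$ as well. This is type (P).

The same reasoning shows that the rise of a step response either reaches $\cE$, or tends to a point with $G=0$ and $F(\cdot,\mu)\le0$. The finiteness condition excludes the latter.
\end{pf}

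The next lemma compares the whole response to one pulse, including any later oscillations, with the rise for a larger pulse.

\begin{lem}\label{lem:level}
Let $x$ and $\hat x$ be the responses to pulses $p\le\hat p$, and let $(0,\hat r)$ be the rise of $\hat x$. If $y<\bar y$ on $[0,t_0]$, then there is $\theta\in[0,\min\{t_0,\hat r\}]$ with
\[
\hat y(\theta)=y(t_0),\quad \hat v(\theta)\ge v(t_0),\quad \hat w(\theta)\le w(t_0).
\]
\end{lem}
\begin{pf}
Let $u$ and $\hat u$ be the two inputs. For $\varepsilon>0$, let $\tilde x$ solve~\eqref{eq:neg} with input $\hat u$, with $F+\varepsilon$ in place of $F$, and with $\tilde x(0)=(\varepsilon,0,0)$. By B1 it exists for as long as $\tilde y\le\bar y$. Let $(0,\tilde r)$ be its rise and $\tilde Y$ its height, and note that $\dot{\tilde y}(0)>0$. While $y(t)<\tilde Y$, define $\theta(t)\in[0,\tilde r)$ by $\tilde y(\theta(t))=y(t)$. We claim that
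\begin{equation}\label{eq:strict}
y(t)<\tilde Y,\qquad v(t)<\tilde v(\theta(t))\qquad\text{on }[0,t_0].
\end{equation}
This holds at $t=0$. Suppose it first fails at $t_1\le t_0$.

By~\eqref{eq:G}, $\dot\theta=G(v,y)/G(\tilde v(\theta),y)\le1$ on $[0,t_1)$. Hence $t-\theta(t)$ is non-decreasing, and $\theta$ has a limit $\theta_1\le t_1$ at $t_1$. Put $\Delta=t_1-\theta_1$. Then $\theta(t)\ge t-\Delta$, and so
\begin{equation}\label{eq:hist}
y(t)\ge\tilde y(t-\Delta)\qquad\text{on }[\Delta,t_1],
\end{equation}
with equality at $t_1$. Since $w(\Delta)\ge0=\tilde w(0)$, monotonicity of the $w$-equation gives $w(t_1)\ge\tilde w(\theta_1)$.

Next, $v(t_1)=\tilde v(\theta_1)$. This is clear if $y(t_1)<\tilde Y$. Otherwise $\theta_1=\tilde r$ and $\tilde Y<\bar y$, so $G(\tilde v(\theta_1),\tilde Y)=0$. As $G(v(t_1),\tilde Y)=\dot y(t_1)\ge0$ and $v(t_1)\le\tilde v(\theta_1)$, equality follows from B2.

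Moreover $\theta_1>0$. If not, then $y(t_1)=0$ and $\dot y(t_1)=G(\varepsilon,0)>0$, so $y$ would be negative just before $t_1$.

The two sides of~\eqref{eq:hist} thus have the same positive value and the same nonnegative derivative at $t_1$, so $G_v>0$ there. Pulses are non-increasing, hence $u(t_1-)\le\hat u(\theta_1-)$. The signs of $F_w$ and $F_u$ now give $\dot v(t_1-)\le\dot{\tilde v}(\theta_1-)-\varepsilon$. Therefore $\ddot y(t_1-)<\ddot{\tilde y}(\theta_1-)$, which contradicts~\eqref{eq:hist}. This proves~\eqref{eq:strict}.

The argument for~\eqref{eq:hist}, applied at $t_0$, also gives $\theta(t_0)\le t_0$ and $w(t_0)\ge\tilde w(\theta(t_0))$. Let $\varepsilon\to0$ along a sequence for which $\theta(t_0)$ converges. If $\hat r$ is finite, Lemma~\ref{lem:rise} shows that $\dot{\hat y}<0$ or $\hat y>\bar y$ just after $\hat r$. By continuous dependence, $\limsup\tilde r\le\hat r$, and the limit of $\theta(t_0)$ has all the required properties.
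\end{pf}

\begin{proof-of}{Theorem~\ref{thm:neg}}
{\bf A.} By Lemma~\ref{lem:level}, the height is a non-decreasing function of the pulse. The case $\hat p=p$ shows that a response of type (P) or (C) satisfies $y\le Y$ for all time. So a pulse has type (E) exactly when $y$ reaches $\bar y$. By Lemma~\ref{lem:rise} and continuous dependence, the pulses of type (E) form an open set, and so do those of type (P).

{\bf B.} We show that a response of type (P) converges to $s^0$. Its limit set $\omega$ is compact and invariant under the unforced flow. Take a point of $\omega$ where $y$ has its minimum $a<y^e$. There $G=0$ and $\ddot y\ge0$. The whole past orbit of this point has $y\ge a$, so comparison and B3 give $w\ge w^*(a)$. If $a>0$, then $\ddot y=G_vF\le G_v\Phi(a)<0$, which is impossible. Hence $a=0$, and $v=0$ by B2. Assumptions B1--B2 give $F(0,0,w,0)=0$, so the orbit through this point is $(0,0,w(t))$ with $w(t)\to0$. Thus $s^0\in\omega$, and asymptotic stability gives convergence.

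{\bf C.} We linearise at $e$. For $\operatorname{Re}\lambda\ge0$ we have $\det(\lambda-J)=\det(\lambda-H_w)\chi(\lambda)$, where
\begin{gather*}
\chi(\lambda)=(\lambda-F_v)(\lambda-G_y)-G_vF_y+G_vk(\lambda),\\
k(\lambda)=\int_0^\infty e^{-\lambda t}\bigl(-F_we^{H_wt}H_y\bigr)dt .
\end{gather*}
The last bracket is nonnegative, and $\chi(0)<0$ by B4. Hence $\operatorname{Re}\chi(i\eta)\le\chi(0)-\eta^2<0$ for real $\eta$, so $e$ is hyperbolic. Also $\chi$ has a root $\lambda>0$, with left eigenvector
\[
\nu=\bigl(1,\ (\lambda-F_v)/G_v,\ F_w(\lambda-H_w)^{-1}\bigr).
\]
The last block equals $\int_0^\infty e^{-\lambda t}F_we^{H_wt}dt$. Its integrand is nonpositive, and by B4 no entry of it vanishes identically. So this block is strictly negative, and for some $\kappa>0$ we have $\nu\cdot d\ge\kappa\|d\|$ on the cone $C=\{d: d_v\ge0,\ d_y=0,\ d_w\le0\}$.

{\bf D.} We show that distinct pulses $(\mu,\tau)\le(\hat\mu,\hat\tau)$ cannot both have type (C). If they do, the function $\theta=\hat y^{-1}\circ y$ is $C^1$ on $(0,\infty)$ and tends to infinity. By Lemma~\ref{lem:level}, $\theta(t)\le t$ and $d(t)=\hat x(\theta(t))-x(t)\in C$.

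For large $t$ both points lie on the local stable manifold of $e$. This manifold is $C^1$, and $\nu$ annihilates its tangent space at $e$. Hence $|\nu\cdot d|\le\kappa\|d\|/2$ for large $t$, and point C gives $d(t)=0$. Fix such a $t$ with $\theta(t)>\hat\tau$, and put $t_1=\hat\tau+t-\theta(t)\ge\tau$. Backward uniqueness for the unforced system gives $x(t_1)=\hat x(\hat\tau)$. So $\theta(t_1)=\hat\tau$ and $\dot\theta(t_1)=1$.

If $t_1>\tau$, then $u(t_1-)=0<\hat\mu$. If $t_1=\tau$, then $\hat\tau=\tau$ and $u(t_1-)=\mu<\hat\mu$. In both cases $d_v$ vanishes at $t_1$ with a positive left derivative, because $F_u>0$. This contradicts $d_v\ge0$.

{\bf E.} Short pulses have type (P), by stability of $s^0$. Let $\tau^*(\mu)$ be the supremum of the durations of type (P). By point A, this function is non-increasing and all shorter durations have type (P). If $\tau^*(\mu)$ is finite, openness of the types (P) and (E) forces $(\mu,\tau^*(\mu))$ to have type (C). By points A and D, every other pulse above it has type (E). This proves 1)--3) and the strict decrease. Continuity follows because $\{\tau<\tau^*\}$ and $\{\tau>\tau^*\}$ are open. The finiteness claim is part of Lemma~\ref{lem:rise}. Finally, a response that enters $\cB$ stays there and converges to $s^1$.
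\end{proof-of}

\begin{proof-of}{Corollary~\ref{cor:ta}}
We have $R'=(1+4z+z^2)/(1+z+z^2)^2>0$ and $2-R=(2+z)/(1+z+z^2)\le2/z$. By~\eqref{eq:z} and~\eqref{eq:q}, the vector field is smooth near the closed quadrant, which is forward invariant. In its interior $0<z_T\le1/0.3$, $z_A<0$ and $q_A>0$.

{\bf A. Steady states.} Put $N=z(1+q)$. The nullcline $\dot T=0$ is given by
\[
N(0.09+2q)+q(1+q)=0.3\sigma<50 .
\]
We parametrise it by $z\in(0,\sigma/0.3)$. Along it $q'<0$, $T'>0$ and $zq<25$. Differentiation gives $N'(0.09+2q)=|q'|(2N+1+2q)$ and $N'=1+q-z|q'|$. Hence $z|q'|\le0.045+q$, and $0.95<N'<1+q$. On the nullcline the unforced $\dot A$ equals $0.2E/((1+q)R)$, where
\[
E(z)=\frac{500R}{1+0.048z}+0.3N-\sigma .
\]
We locate the zeros of $E$.
\begin{itemize}
\item On $(0,1]$ we have $R'/R\ge1/3$, so $E'>0$. Also $E(0+)=-\sigma$.
\item On $[1,40]$ the first term is at least $500/2.92$, and on $[40,100]$ it is at least $500\cdot1.97/5.8$. Both numbers exceed $\sigma$, so $E>0$.
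\item On $[100,200]$ we have $E'\le0.01-24\cdot1.98/10.6^2+0.3\cdot1.25<0$.
\item On $[200,300]$ we have $E+\sigma<1000/(1+0.048z)+0.3z+7.5$. This bound is convex and below $163$ at both ends, so $E<0$.
\item For $z\ge300$ we have $E'>0.285-48/15.4^2>0$, and $E>0$ near $z=\sigma/0.3$.
\end{itemize}
So there are exactly three zeros, all simple: $z^1<1$, $z^e\in(100,200)$ and $z^0>300$. They give the steady states $s^1$, $e$ and $s^0$. There are none on the axes.

{\bf B. Assumptions B1--B4.} Take $m=0$, $v=A-A^0$, $y=T^0-T$, and let $\bar y$ correspond to the point $z=1$ of the nullcline. At a steady state $A=500/D$. Since $D(e)<13.25$ and $D(s^0)>15.4$, we have $A^0<33$ and $e\in Q$. As $z_A<0<q_A$, the function $G=-\dot T$ has $G_v>0$ wherever $G\ge0$. This gives B2, and point A gives B3--B4.

At fixed $A$, the product $zq$ increases with $z$ and is less than $0.3A$. Hence
\[
q_z\ge-q/z,\qquad D_z\ge0.048-0.3A/z^2 .
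\]
On the line $A=A^0$, the function $D$ therefore increases for $z\ge15$. For $z\le15$ we have $q\le0.1A^0$ and $D<8$. So $D\le D(s^0)$ for $T\le T^0$, which means that $F\ge0$ when $v=0$. Clearly $F<0$ for large $v$.

At $s^0$ and $s^1$ the Jacobian has positive determinant, by point A. There $G_v>0$, and $F_y>0$ because $D_z>0$; at $s^1$ we use that $q_z>0$ for $z<1$. Moreover
\[
G_y=-\frac{1+\sigma q_T/(1+q)^2}{1+0.048z}<0,
\]
since $q_T>0$ at $s^1$ and $\sigma q_T\ge-25\sigma/(0.3z^2)>-1$ at $s^0$. The determinant then forces $F_v<0$. Both states are asymptotically stable, and B1 holds.

{\bf C. Trapping region.} Let $\cB=\{0\le T\le\min(2A,\sigma)\}$. In $\cB$ we have $0.3z\le A(2-R)\le2A/z$. So $z<24$ on the side $T=2A$, and there
\[
\dot T-2\dot A\le\frac{\sigma-200}{D}-\Bigl(\frac1{1+0.048z}-0.2\Bigr)T<0 .
\]
The field also points inwards at $T=0$ and $T=\sigma$. Thus $\cB$ is forward invariant for every input. At the nullcline point $z=1$ we have $T=A+0.3\le2A$, so $\cE\subset\cB$. A steady state in $\cB$ has $A\le500$, hence $z<58$, and so it is $s^1$.

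Unforced solutions in $\cB$ are bounded. As $\cB$ is convex, a periodic orbit in it would surround $s^1$. This is impossible, because the quadrant $\{T\le T^1,\ A\ge A^1\}$ with corner $s^1$ is forward invariant. Indeed, $\dot T\le0$ on the side $T=T^1$, while on the side $A=A^1$ we have $z\le z^1<1$, so $D\le D(s^1)$ and $\dot A\ge0$. By the Poincar\'e--Bendixson theorem, all unforced solutions in $\cB$ converge to $s^1$.

Theorem~\ref{thm:neg} now applies. Its finiteness condition holds for large $\mu$, since the input is additive and the nullcline is bounded in $Q$.
\end{proof-of}

\begin{proof-of}{Proposition~\ref{prop:counter}}
We may assume that $\tau_0$ is smooth. Let $g$ be smooth, equal to $z(z-1)(2-z)$ on $[-1,3]$, with no other zeros and with $|g'|\le M$. The map $I(a)=\int_0^1dz/(g(z)+a)$ is a diffeomorphism from $(\max_{[0,1]}(-g),\infty)$ onto $(0,\infty)$. Choose a smooth Lipschitz function $\beta:\R\to[\beta_-,\beta_+]\subset(0,\infty)$ with $I(\mu\beta(\mu))=\tau_0(\mu)$ on $[\mu_1,\mu_2]$. For $L>M$ put $z=x_1+\int_0^{x_2}\beta(Ls)\,ds$ and consider
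\[
\dot x_1=g(z)+Lx_2\,\beta(Lx_2),\qquad \dot x_2=-Lx_2+u .
\]
Then $\dot z=g(z)+u\beta(Lx_2)$. So the unforced system is bistable, with $s^0=0$, $\cA^0=\{z<1\}$ and $\cA^1=\{z>1\}$.

Let $K$ be generated by $(1,-\eta)$ and $(-\eta,1)$, where $0<\eta<\min(\beta_-,1/\beta_+)$. Both coordinate vectors are interior to $K$. If two states differ by $d\in K\setminus\{0\}$, their values of $z$ differ by at least $\kappa\|d\|$ for a fixed $\kappa>0$. In particular $\Sigma$ is unordered. Under the unforced flow the difference in $z$ stays above $\kappa e^{-Mt}\|d\|$, while the difference in $x_2$ is at most $e^{-Lt}\|d\|$ in modulus. The direction of the difference of the states thus tends to $(1,0)$, uniformly. This proves eventual monotonicity. A linear change of variables turns $K$ into the positive quadrant and the input vector $(0,1)$ into some $b\gg0$.

Along a step response $Lx_2=\mu(1-e^{-Lt})$. Hence $\dot z=g(z)+\mu\beta(\mu)$ up to an error whose $L^1$ norm is $O(1/L)$, uniformly for $\mu\in[\mu_1,\mu_2]$. By Gr\"onwall's inequality, as $L\to\infty$ the function $z$ converges to the solution without the error, uniformly in $\mu$ and on bounded time intervals. That solution crosses $z=1$ transversally at time $\tau_0(\mu)$. The true solution crosses at most once, since $\dot z>0$ at $z=1$. Therefore $\tau^-=\tau^+$ converges uniformly to $\tau_0$, and any large $L$ gives the required system.
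\end{proof-of}
\end{document}
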